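# Provable learnability is algorithmic

Claude

*Autonomous unpublished manuscript*

**Learnability is defined as the existence of a function from samples to hypotheses. Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff showed that the existence of such a function can be independent of the standard axioms, and they attributed this to the difference between functions and algorithms. We prove that their explanation is exact for a broad family of problems. The family contains their example and every shift-invariant parametric class of continuous rewards on Euclidean space. A single randomized algorithm, with oracle access to empirical optimization, solves every problem in the family whose learnability can be proved. Each remaining problem is either unlearnable for finite reasons, or learnable in one model of set theory and unlearnable in another. The statement that the algorithm solves every learnable problem in the family is equivalent to Freiling's axiom of symmetry for null sets in all arities.**

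A proof of learnability may use well-orderings or ultrafilters, and the learner it produces need not resemble a procedure. What does such a proof tell someone who wants to learn?

The question was sharpened by the discovery that learnability can be independent of ZFC set theory [1]. In that example a learning function may exist although no algorithm does. Here we show that, within a natural family of problems, independence always accompanies this situation. Consequently, any ZFC proof of learnability, however non-constructive, shows that one fixed algorithm works.

## General learning problems

We study 'estimating the maximum' (EMX) [1], which is Vapnik's general learning setting [2,3] with rewards in place of losses. A class $\mathcal F$ of functions from a domain $X$ to $[0,1]$ is given. From an i.i.d. sample of an unknown distribution $P$, the learner should find $h\in\mathcal F$ whose mean is close to
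$$\mathrm{Opt}(P)=\sup_{h\in\mathcal F}\mathbb E_P h .$$
As in ref. [1], a learner is an arbitrary function and is tested on finitely supported distributions. We also allow it to randomize.

The class of finite subsets of the line is learnable exactly when the continuum is smaller than $\aleph_\omega$ [1]. Hart [4] showed that it has no Borel learner. Independence has since been found in class-ratio learning [5], bandit learning [6], proper multiclass learning [7] and positive-only learning [8], each time by constructing a suitable class.

On the positive side, finite restrictions determine the sample complexity of many improper supervised problems, although this fails for proper learning [9]. Shalev-Shwartz and colleagues [3] gave a generic learner for the general setting, but it is defined by optimizing over learning rules. We know of no earlier theorem that turns an arbitrary existence proof into an algorithm in this setting, or that determines which problems are subject to independence.

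## Provability of learnability

Our domain is $X=\mathbb R^d\times L$, where $d\ge1$ and $L$ is a finite nonempty set of labels. A Borel-parametrized class is *regular* if

- it is closed under shifts of $\mathbb R^d$, and
- the best average reward on a sample is a lower semicontinuous function of the sample.

The first condition holds, for instance, for neural classifiers with unrestricted biases. The second is automatic for continuous functions and for indicators of open sets. Both hold for the finite subsets of the line. We make no assumption of convexity, bounded dimension or closure under unions.

Two properties control what happens. A class is *finitely learnable* if its restrictions to finite domains are learnable with a common bound on the sample size. It *overfits* if, for some Borel distribution $P$, the expected best reward on a sample fails to converge to $\mathrm{Opt}(P)$. Formal definitions appear in the section 'Learnability and overfitting'.

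**Theorem A (trichotomy).** *There is a randomized oracle algorithm $\mathsf A$ such that every regular class $\mathcal F$ falls under exactly one of the following cases.*

1. *$\mathcal F$ is finitely learnable and does not overfit. Then $\mathsf A$ learns $\mathcal F$, even with respect to all Borel distributions. This remains true in every forcing extension.*
2. *$\mathcal F$ is not finitely learnable. Then it is unlearnable in every forcing extension.*
3. *$\mathcal F$ is finitely learnable and overfits. Then it is learnable in one forcing extension and unlearnable in another, and it is not learnable by measurable learners.*

Call a class *explicit* if it is given by a computable Borel code and ZFC proves that the code defines a regular class.

**Corollary.** *If ZFC proves that an explicit class is learnable, then ZFC proves that $\mathsf A$ learns it.*

The conversion also preserves sample complexity up to a polynomial. In case 1, if any learner comes within $\epsilon$ of the optimum using $m\ge1$ examples, then $\mathsf A$ comes within $2\epsilon$ using $O(m^2/\epsilon^2)$ examples.

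Case 3 is often easy to recognize. Suppose that a regular class has members arbitrarily close to 1 on each finite set. Then its finite restrictions need no data, and it overfits as soon as $\mathrm{Opt}(P)<1$ for some $P$. For finite subsets of the line, this recovers the independence theorem of ref. [1].

The same test applies to the waves $\frac12(1+\cos(\theta x+\varphi))$ with $\theta\ge1$. They fit every finite set by Dirichlet's approximation theorem, while their means on $[-2,2]$ are at most $3/4$.

## Learning and symmetry

The corollary concerns provable learnability. One may ask for more, namely that every learnable class have an algorithm. Whether this holds is decided by a game.

**The null set game.** *Each of $n$ players is assigned a number in $[0,1]$ and sees only the numbers of the others. Using a strategy fixed in advance, each player names a set of Lebesgue measure zero. The team wins if some player's set contains that player's number.*

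For a tuple $t$, write $t^{-j}$ for the tuple with its $j$th entry deleted. The following axiom says that the team never has a strategy that always wins.

**Axiom of symmetry (Sym).** *Let $n\ge2$, and let $N_1,\dots,N_n$ map $[0,1]^{n-1}$ to null subsets of $[0,1]$. Then some $t\in[0,1]^n$ satisfies $t_j\notin N_j(t^{-j})$ for all $j$.*

The case $n=2$ is Freiling's axiom $A_{\rm null}$ [10]. A relation between Freiling's axioms and monotone compression was noted, without details, in the preprint version of ref. [1].

**Theorem B.** *The following are equivalent in ZFC.*

- *Sym holds.*
- *Every learnable regular class is learned by $\mathsf A$.*
- *Every learnable regular class is learnable by measurable learners.*

The proofs never simulate the given learner. Instead, Sym shows that the existence of a learner rules out overfitting. The absence of overfitting then lets us replace the points of a finite problem by small cubes. The problem on cubes is a finite linear program, and a random shift turns its solution into a guarantee at individual points.

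## Learnability and overfitting

**Classes and learners.** A *Borel class* is a family $\mathcal F=\{h_\omega:\omega\in\Omega\}$, where $\Omega$ is a nonempty Polish space and $(\omega,x)\mapsto h_\omega(x)\in[0,1]$ is Borel. In a forcing extension, $\mathcal F$ denotes the class with the same Borel code.

For $T=(x_1,\dots,x_n)$ and a Borel distribution $P$, put
$$\mathrm{opt}(T)=\sup_{h\in\mathcal F}\frac1n\sum_{j=1}^n h(x_j),\qquad a_n(P)=\mathbb E_{T\sim P^n}\,\mathrm{opt}(T).$$
The sets $\{\mathrm{opt}>a\}$ are analytic, so $\mathrm{opt}$ is universally measurable [11]. Clearly $a_n(P)\ge\mathrm{Opt}(P)$. The sequence $a_n(P)$ is non-increasing, because $\mathrm{opt}(T)\le\frac1n\sum_j\mathrm{opt}(T^{-j})$.

**Definition 1 (overfitting).** *$\mathcal F$ overfits if $\lim_n a_n(P)>\mathrm{Opt}(P)$ for some Borel distribution $P$.*

Shifts and the maximum norm refer to the Euclidean coordinate of $X$. Two tuples are *$\rho$-close* if corresponding entries have the same label and are at distance at most $\rho$.

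**Definition 2 (regular class).** *A Borel class is regular if it is presented as $h_{\theta,u}(x)=f(\theta,x+u)$, with $(\theta,u)\in\Theta\times\mathbb R^d$, and $\mathrm{opt}$ is lower semicontinuous on every $X^n$.*

A *mixture* is a function $g=\int h_\omega\,dq(\omega)$, where $q$ is a Borel distribution on $\Omega$. It is the mean reward of a random hypothesis. Every mixture is Borel and satisfies
$$\mathbb E_P\,g\le\mathrm{Opt}(P)\quad\text{for every Borel distribution }P. \tag{1}$$

A *learner* is any function $G$ from some $X^m$ to mixtures. Its *regret* on $P$ is
$$\mathrm{Opt}(P)-\mathbb E_{S\sim P^m}\mathbb E_P\,G(S).$$
The class is *learnable* if, for every $\epsilon>0$, some learner has regret at most $\epsilon$ on all finitely supported distributions. By Markov's inequality, this agrees with the usual $(\epsilon,\delta)$ formulation for randomized learners. A learner is *measurable* if $(S,x)\mapsto G(S)(x)$ is Borel.

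**Leave-one-out schemes.** We remove the distribution from the problem in a standard way [12,9].

**Definition 3 (scheme).** *For $n\ge2$, an $(n,\epsilon)$-scheme on $Y\subseteq X$ consists of functions $H_1,\dots,H_n$ from $Y^{n-1}$ to mixtures such that*
$$\frac1n\sum_{j=1}^nH_j(T^{-j})(x_j)\ge\mathrm{opt}(T)-\epsilon\qquad\text{for all }T\in Y^n. \tag{2}$$
*Let $\delta_n$ be the infimum of the $\epsilon>0$ for which every finite $Y$ has an $(n,\epsilon)$-scheme. The class is finitely learnable if $\delta_n\to0$.*

**Lemma 1.** *A learner with $m$ examples and regret at most $\epsilon$ on finitely supported distributions over $Y$ yields an $(n,\epsilon+m/n)$-scheme on $Y$, for every $n\ge2$. Conversely, an $(n,\epsilon)$-scheme on $Y$ yields such a learner with $n-1$ examples and regret at most $\epsilon$.*

*Proof.* Given $G$, let $H_j(T^{-j})$ be the average of $G$ over all $(n-1)^m$ sequences of entries of $T^{-j}$.

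Fix $T$ and choose independent uniform indices $j,i_1,\dots,i_m\in[n]$. The variable $W=G(x_{i_1},\dots,x_{i_m})(x_j)$ has mean at least $\mathrm{opt}(T)-\epsilon$. The event $j\notin\{i_1,\dots,i_m\}$ has probability at least $1-m/n$. The conditional mean of $W$ on this event is therefore at least $\mathrm{opt}(T)-\epsilon-m/n$, and it equals the left side of (2).

For the converse, take $G=\frac1n\sum_jH_j$, integrate (2) against $P^n$, and use $a_n(P)\ge\mathrm{Opt}(P)$. ∎

Thus Definition 3 agrees with our earlier description of finite learnability, and every learnable class is finitely learnable.

For a measurable learner we may integrate (2) against $P^n$ for any Borel $P$. By (1), this gives $a_n(P)\le\mathrm{Opt}(P)+\epsilon+m/n$. Hence

> (∗) A class that is learnable by measurable learners does not overfit.

This necessary condition is essentially due to ref. [3].

**From points to measures.** Let $(\mu_z)_{z\in Z}$ be a finite family of Borel distributions. For $\mathbf z\in Z^n$, put
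$$b(\mathbf z)=\mathbb E_{T\sim\mu_{z_1}\times\cdots\times\mu_{z_n}}\mathrm{opt}(T).$$
A *table* consists of functions $H_1,\dots,H_n$ from $Z^{n-1}$ to mixtures. Its *loss* is
$$\max_{\mathbf z\in Z^n}\Big[b(\mathbf z)-\frac1n\sum_j\mathbb E_{\mu_{z_j}}H_j(\mathbf z^{-j})\Big]. \tag{3}$$

For a distribution $\pi$ on $Z^n$, and each value $w$ of $\mathbf z^{-j}$ with positive probability, define
$$\nu_{j,w}=\sum_{z\in Z}\pi(z_j=z\mid \mathbf z^{-j}=w)\,\mu_z .$$
Set
$$\Delta(\pi)=\mathbb E_\pi b(\mathbf z)-\frac1n\sum_j\mathbb E_\pi\mathrm{Opt}(\nu_{j,\mathbf z^{-j}}).$$

A finite set $\mathcal F_0\subseteq\mathcal F$ is *$\eta$-sufficient* if $\max_{h\in\mathcal F_0}\mathbb E_\nu h\ge\mathrm{Opt}(\nu)-\eta$ for every convex combination $\nu$ of the $\mu_z$. Such a set exists for every $\eta>0$, since these combinations form a compact set in total variation.

**Lemma 2.** *Every table has loss at least $\sup_\pi\Delta(\pi)$. If $\mathcal F_0$ is $\eta$-sufficient, then some table with values in the convex hull of $\mathcal F_0$ has loss at most $\sup_\pi\Delta(\pi)+\eta$.*

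*Proof.* By (1), the $\pi$-average of the bracket in (3) is at least $\Delta(\pi)$. Choosing $H_j(w)$ to be the best member of $\mathcal F_0$ for $\nu_{j,w}$ makes this average at most $\Delta(\pi)+\eta$. The finite minimax theorem gives one table that works for all $\pi$. ∎

When the $\mu_z$ are the point masses on a finite set, tables of loss at most $\epsilon$ are exactly $(n,\epsilon)$-schemes. Identifying points with point masses, we obtain
$$\delta_n=\sup\{\Delta(\pi):\pi\text{ is finitely supported on }X^n\}. \tag{4}$$

The next lemma is the key step. In the absence of overfitting, arbitrary measures are no harder than points.

**Lemma 3.** *If a Borel class does not overfit, then $\Delta(\pi)\le\delta_n$ for every finite family $(\mu_z)$ and every $\pi$.*

*Proof.* Fix $\epsilon>\delta_n$ and integers $K\ge r\ge1$. Draw independent points
$$y(j,z,i)\sim\mu_z\qquad(j\in[n],\ z\in Z,\ i\in[K]).$$
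For the moment, fix their values, and take an $(n,\epsilon)$-scheme on the finite set they form.

Draw $\mathbf z\sim\pi$ and independent uniform $i_1,\dots,i_n\in[K]$. Let $T$ have entries $x_j=y(j,z_j,i_j)$. Condition on $\mathbf z^{-j}=w$ and on all the indices except $i_j$. Then $T^{-j}$ is determined, and $x_j$ has distribution
$$\hat\nu_{j,w}=\sum_z\pi(z_j=z\mid\mathbf z^{-j}=w)\,\hat\mu_{j,z},$$
where $\hat\mu_{j,z}$ is the empirical distribution of $y(j,z,1),\dots,y(j,z,K)$. Averaging (2), and using (1) and $\mathrm{Opt}\le a_r$, gives
$$\mathbb E\,\mathrm{opt}(T)-\epsilon\le\frac1n\sum_j\mathbb E_\pi\,a_r(\hat\nu_{j,\mathbf z^{-j}}). \tag{5}$$

The scheme no longer appears in (5). Both sides are finite linear combinations of values of $\mathrm{opt}$, up to a constant, so we may average over the points $y$. The left side becomes $\mathbb E_\pi b-\epsilon$.

On the right, an $r$-sample from $\hat\nu_{j,w}$ is generated by drawing $r$ independent pairs $(z,i)$. The indices $i$ are distinct except with probability at most $r^2/K$. Conditional on distinct indices, and averaging over the $y$'s and the $z$'s, the sample has law $\nu_{j,w}^r$. Therefore
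$$\mathbb E_\pi b-\epsilon\le\frac1n\sum_j\mathbb E_\pi\,a_r(\nu_{j,\mathbf z^{-j}})+\frac{r^2}K .$$
Let $K\to\infty$, then $r\to\infty$, and finally $\epsilon\downarrow\delta_n$. There are finitely many measures $\nu_{j,w}$, and $a_r(\nu_{j,w})\to\mathrm{Opt}(\nu_{j,w})$ for each. ∎

## A universal algorithm

**Access to the class.** Fix a list $h_1,h_2,\ldots\in\mathcal F$ that is dense in $\mathcal F$ for $L^1$ convergence on bounded sets. Such a list exists by separability. The algorithm uses two oracles, which we take to be Borel.

- The *evaluation oracle* returns $h_i(x)$ to any requested accuracy.
- Given $T$ and a rational $\eta>0$, the *optimization oracle* returns $\mathrm{opt}(T)$ to within $\eta$. It also returns a positive integer $k$ such that $\mathrm{opt}(T')\ge\mathrm{opt}(T)-\eta$ whenever $T'$ is $(2/k)$-close to $T$.

Every regular class has such oracles. Indeed, lower semicontinuity supplies $k$. The minimum of $\mathrm{opt}$ over the $(2/k)$-close tuples is again lower semicontinuous, so the least valid $k$ is a Borel function.

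For continuous classes, the second oracle amounts to empirical risk minimization. Choose the list dense for locally uniform convergence, find an $h_i$ within $\eta/2$ of the best reward on $T$, and read $k$ from a modulus of continuity of $h_i$. Some access of this kind is needed, since even classes of finite VC dimension can lack computable proper learners [13].

The algorithm may draw uniform random reals and pass synthetic samples to the oracles. All its other computations use finitely many rational numbers. We say that it *learns* $\mathcal F$ if, for every valid choice of oracles, it halts almost surely and its worst-case regret over Borel distributions tends to zero.

**Theorem 1.** *Suppose that $\mathcal F$ is regular and does not overfit. Given $n\ge2$ and $n^2+n-1$ examples, the algorithm $\mathsf A$ below halts almost surely. Its regret on every Borel distribution is at most $\delta_n+15/n$.*

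By Lemma 1, taking $n=\lceil(m+15)/\epsilon\rceil$ gives the sample bound stated after the corollary.

We repeatedly use the idea of compressing to the maximum [1], in the following form:

> (M) Among $r+1$ i.i.d. elements of a linear order, a specified one strictly exceeds all the others with probability at most $1/(r+1)$.

**The algorithm.** Put $\eta=1/n$. Split the data into $n$ batches $T_1,\dots,T_n$ of size $n$ and a sample $S$ of size $n-1$.

Every estimate below concerns the mean of a bounded variable that the algorithm can sample without further data. By Hoeffding's inequality, it can make its $t$th estimate accurate to within $\eta$ except with probability $\eta2^{-t}$.

*Step 1: choose a scale.* For a batch $T$, let $\kappa(T)$ be the larger of the oracle's integer for $(T,\eta)$ and an integer bound on the norms of the entries, obtained by a fixed Borel rule. Put $k=\max_i\kappa(T_i)$.

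Let $\tau$ be the largest power of 2 not exceeding $\eta/(dk)$. Let $Z$ consist of the points of $\tau\mathbb Z^d\times L$ of norm at most $k$. For $\|x\|\le k$, let $z(x)\in Z$ be $x$ rounded down to this grid. Write $\mu_x$ for the law of $x+\xi$, where $\xi$ is uniform on $[-1/k,1/k]^d$.

*Step 2: choose finitely many hypotheses.* Take a finite set of rational convex combinations of $(\mu_z)_{z\in Z}$ that is $\eta$-dense, in total variation, among all their convex combinations.

For each $\nu$ in this set, run through $r=1,2,\dots$, estimating $a_r(\nu)$ and $\max_{i\le r}\mathbb E_\nu h_i$. Stop when the first estimate exceeds the second by at most $3\eta$. Let $R$ be the largest stopping value, and put $\mathcal F_0=\{h_1,\dots,h_R\}$.

*Step 3: solve a linear program.* Estimate $b(\mathbf z)$ for all $\mathbf z\in Z^n$, and $\mathbb E_{\mu_z}h$ for all $z\in Z$ and $h\in\mathcal F_0$. Find a table $H$ with values in the convex hull of $\mathcal F_0$ that minimizes the estimated loss (3).

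*Step 4: shift at random.* If an entry of $S$ has norm greater than $k$, output $h_1$. Otherwise choose a uniform $j\in[n]$, draw $h$ according to the weights of $H_j(z(S))$, draw $\xi$, and output $x\mapsto h(x+\xi)$.

*Proof of Theorem 1.* Each $\nu$ in Step 2 has bounded support and bounded density, so $\max_{i\le r}\mathbb E_\nu h_i\to\mathrm{Opt}(\nu)$. Also $a_r(\nu)\to\mathrm{Opt}(\nu)$, since the class does not overfit. Thus accurate estimates trigger the stopping rule for all large $r$. By the Borel–Cantelli lemma, almost surely only finitely many estimates are inaccurate. The algorithm therefore halts almost surely.

With probability at least $1-\eta$, all estimates are accurate. Assume this for now. The stopping rule and $a_r\ge\mathrm{Opt}$ show that $\mathcal F_0$ comes within $5\eta$ of the optimum for each tested $\nu$. Hence $\mathcal F_0$ is $7\eta$-sufficient.

By Lemmas 2 and 3, some table over $\mathcal F_0$ has loss at most $\delta_n+7\eta$. Estimated and true losses differ by at most $2\eta$, so the table found in Step 3 has loss at most $\delta_n+11\eta$.

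Draw a test point from $P$ and insert it into $S$ at position $j$. The resulting tuple $T=(x_1,\dots,x_n)$ has law $P^n$ and is independent of $j$ and of Steps 1–3. By (M), $\kappa(T)\le k$ except with probability at most $\eta$.

Suppose that $\kappa(T)\le k$, and put $\mathbf z=z(T)$. Every tuple in the support of $\mu_{z_1}\times\cdots\times\mu_{z_n}$ is $(2/k)$-close to $T$. Thus
$$b(\mathbf z)\ge\mathrm{opt}(T)-\eta .$$
Moreover, $\mu_{x_j}$ and $\mu_{z_j}$ differ in total variation by at most $d\tau k/2\le\eta$. Averaged over the choices in Step 4, the reward is therefore
$$
\begin{aligned}
\frac1n\sum_j\mathbb E_{\mu_{x_j}}H_j(\mathbf z^{-j})
&\ge\frac1n\sum_j\mathbb E_{\mu_{z_j}}H_j(\mathbf z^{-j})-\eta\\
&\ge b(\mathbf z)-\delta_n-12\eta\\
&\ge\mathrm{opt}(T)-\delta_n-13\eta .
\end{aligned}
$$
The two exceptional events cost at most $2\eta$. Since $\mathbb E\,\mathrm{opt}(T)\ge\mathrm{Opt}(P)$, the regret is at most $\delta_n+15\eta$. ∎

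## Overfitting and independence

It remains to compare two models of set theory.

**Theorem 2.** *Let $\mathcal F$ be any Borel class.*

*(a) Under the continuum hypothesis, if $\mathcal F$ is finitely learnable then it is learnable.*

*(b) Under Sym, if $\mathcal F$ is learnable then it does not overfit.*

**Lemma 4.** *Sym holds after adding $\aleph_\omega$ random reals.*

**Lemma 5.** *Forcing changes neither the regularity of a class nor the numbers $\delta_n$. For a regular class, it does not change whether the class overfits.*

We first deduce the main theorem from these statements.

*Proof of Theorem A and the corollary.* By Lemma 5, a regular class stays in the same case in every forcing extension. Case 1 follows from Theorem 1, and case 2 from Lemma 1.

In case 3, force the continuum hypothesis by collapsing the continuum to $\aleph_1$ [14]. The class becomes learnable by Theorem 2(a). Alternatively, add $\aleph_\omega$ random reals. It becomes unlearnable by Lemma 4 and Theorem 2(b). Measurable learners are excluded by (∗).

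If ZFC proves that an explicit class is learnable, then it also proves that the class is learnable in the random real extension. It therefore proves that the class is in neither case 2 nor case 3. ∎

*Proof of Theorem 2(a).* This adapts the construction in ref. [1]. Well-order $X$ in type $\omega_1$, and fix an enumeration of each countable initial segment. Given $\epsilon$, choose $n$ with $\delta_n<\epsilon$ and an $(n,\epsilon)$-scheme on each finite set.

Draw $r$ batches of size $n$. Let $D$ be the initial segment ending at their largest point. Draw $r$ more batches, and let $Y$ be the shortest initial part of the enumeration of $D$ containing all their points that lie in $D$.

Two applications of (M) show that a fresh batch lies in $Y^n$ with probability at least $1-2/(r+1)$. Extend the scheme on $Y$ arbitrarily to other inputs, and apply it to $n-1$ further examples as in Lemma 1. The regret is at most $\epsilon+2/(r+1)$. ∎

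Part (b) requires integrating an inequality between non-measurable functions. It is a relative of the strong Fubini theorems of Friedman, Freiling and Shipman [15,10,16]; see also ref. [17].

*Proof of Theorem 2(b).* Fix a Borel distribution $P$ and $\epsilon>0$. Lemma 1 gives an $(n,\epsilon)$-scheme on $X$ for some $n$. It suffices to show that $a_n(P)\le\mathrm{Opt}(P)+\epsilon$.

Choose Borel maps $s_1,s_2,\ldots:[0,1]\to X$ that are i.i.d. with law $P$ under Lebesgue measure. For $t\in[0,1]^n$, put
$$T_\ell(t)=(s_\ell(t_1),\dots,s_\ell(t_n)).$$

Fix $j$ and $t^{-j}$. Then $g_\ell=H_j(T_\ell(t)^{-j})$ is a fixed sequence of mixtures. As functions of $t_j$, the variables $g_\ell(s_\ell(t_j))$ are independent and bounded, and their means are at most $\mathrm{Opt}(P)$. By the strong law of large numbers,
$$\limsup_{M\to\infty}\frac1M\sum_{\ell\le M}H_j(T_\ell(t)^{-j})(s_\ell(t_j))\le\mathrm{Opt}(P) \tag{6}$$
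for all $t_j$ outside a null set $N_j(t^{-j})$. This uses no measurability of $H_j$ as a function of the sample.

The strong law also gives a Borel null set $B_n\subseteq[0,1]^n$ outside which
$$\frac1M\sum_{\ell\le M}\mathrm{opt}(T_\ell(t))\longrightarrow a_n(P). \tag{7}$$
For $j=n,\dots,1$, let $B_{j-1}$ consist of the tuples $(t_1,\dots,t_{j-1})$ over which $B_j$ has a section of positive measure. By Fubini's theorem these sets are Borel and null, and $B_0$ is empty. Add to $N_j(t^{-j})$ the section of $B_j$ over $(t_1,\dots,t_{j-1})$ whenever that section is null.

Sym supplies $t$ with $t_j\notin N_j(t^{-j})$ for all $j$. By induction, $(t_1,\dots,t_j)\notin B_j$ for each $j$. So (7) and all $n$ inequalities (6) hold at $t$. Averaging (2) over $T_1(t),\dots,T_M(t)$ and letting $M\to\infty$ gives $a_n(P)-\epsilon\le\mathrm{Opt}(P)$. ∎

*Proof of Lemma 4.* This is the classical free-set argument [18,16]. The measure algebra preserves cardinals. Every null set in the extension is contained in a Borel null set whose code depends on countably many of the added reals. Each of the other added reals is random over that code [14]. Thus the added reals form a set of size $\aleph_\omega$ that meets every null set in a countable set.

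Take subsets $Y_1,\dots,Y_n$ of it with $|Y_j|=\aleph_j$. Choose $t_n,\dots,t_1$ in that order. At stage $j$, choose $t_j\in Y_j$ outside all the sets
$$N_j(y_1,\dots,y_{j-1},t_{j+1},\dots,t_n),\qquad y_i\in Y_i .$$
These exclude at most $\aleph_{j-1}$ points of $Y_j$, so the choice is possible. The resulting tuple is as required. ∎

*Proof of Lemma 5.* We use Shoenfield's theorem: $\Sigma^1_2$ and $\Pi^1_2$ statements with ground-model real parameters have the same truth value in every forcing extension [14]. The relation $\mathrm{Opt}(P)>a$ is analytic, since it says that $\mathbb E_Ph_\omega>a$ for some $\omega$.

Lower semicontinuity says that, for every convergent sequence $T_i\to T$ and every rational $a$, if $\mathrm{opt}(T)>a$ then $\mathrm{opt}(T_i)>a$ for some $i$. This is $\Pi^1_2$.

In (4), write $\Delta(\pi)=U(\pi)-V(\pi)$, where $U$ and $V$ are finite nonnegative combinations of values of $\mathrm{Opt}$. The conditions $U>a$ and $V>a$ are analytic. For rational $\epsilon$, the inequality $\delta_n\le\epsilon$ says that $U(\pi)>a+\epsilon$ implies $V(\pi)>a$, for all finitely supported $\pi$ and all rational $a$. This too is $\Pi^1_2$.

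Finally, suppose that the class is regular. Let $D$ be the countable set of pairs $(B,q)$ such that $B$ is a basic open box in some $X^n$, $q$ is rational, and $\mathrm{opt}>q$ throughout $B$. Membership in $D$ is $\Pi^1_2$, so forcing does not change $D$. In both models,
$$\mathrm{opt}(T)=\sup\{q:(B,q)\in D,\ T\in B\}.$$
Hence $P\mapsto a_n(P)$ has the same Borel code in both. Overfitting asserts the existence of $P$ and rationals $a<a'$ such that $\mathbb E_Ph_\omega\le a$ for all $\omega$ and $a_n(P)\ge a'$ for all $n$. This is $\Sigma^1_2$. ∎

## No weaker axiom suffices

*Proof of Theorem B.* Assume Sym. A learnable regular class is finitely learnable by Lemma 1 and does not overfit by Theorem 2(b). So $\mathsf A$ learns it by Theorem 1. Since the oracles are Borel, the mean output of $\mathsf A$ is a measurable learner. This proves the two forward implications.

For the remaining implication, let $\mathcal U$ consist of the indicators of finite unions of open intervals in $\mathbb R$ with total length at most 1. This class is regular and has $\mathrm{opt}\equiv1$. It overfits the uniform distribution on $[0,2]$, so by (∗) it is not learnable by measurable learners. We show that it is learnable if Sym fails.

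Let $N_1,\dots,N_n$ witness the failure. For a sample $S$, let $N(S)$ be the set of reals whose fractional part belongs to $N_j(w)$, for some $j$ and some $(n-1)$-tuple $w$ of fractional parts of entries of $S$. This is a null set.

In any tuple $T=(x_1,\dots,x_{m+1})$, at most $n-1$ indices $i$ satisfy $x_i\notin N(T^{-i})$. Otherwise the fractional parts of $n$ such entries would defeat $N_1,\dots,N_n$. By exchangeability, for $|S|=m$ a fresh point misses $N(S)$ with probability at most $(n-1)/(m+1)$.

Cover $N(S)$ by open intervals $I_1,I_2,\dots$ of total length at most 1. Assign to each real the least index of an interval containing it, or 1 if there is none. Draw $m$ more examples, let $k$ be their largest index, and output $I_1\cup\dots\cup I_k$. By (M), this truncation loses at most $1/(m+1)$ in expected reward. The regret is at most $n/(m+1)$, so $\mathcal U$ is learnable. ∎

## Conclusion

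For regular classes, the distinction between learning functions and learning algorithms accounts for all independence that forcing can produce. A class that is learnable in every forcing extension is learned by $\mathsf A$. A class that is learnable in some extension, but not by $\mathsf A$, is unlearnable in another. Adopting Sym removes the distinction, and no weaker axiom does.

The result has limits. The algorithm need not be efficient, and it is randomized even when the given learner is deterministic. Gödel's incompleteness also remains: a class can encode a halting problem [19], so ZFC need not decide which of the three cases contains it. Finally, Theorem 2 holds for all Borel classes, whereas Theorem 1 uses regularity. We do not know whether shift invariance can be dropped for classes of continuous functions.

## References

1. Ben-David, S., Hrubeš, P., Moran, S., Shpilka, A. & Yehudayoff, A. Learnability can be undecidable. *Nat. Mach. Intell.* **1**, 44–48 (2019). Preprint version: arXiv:1711.05195.
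2. Vapnik, V. N. *Statistical Learning Theory* (Wiley, 1998).
3. Shalev-Shwartz, S., Shamir, O., Srebro, N. & Sridharan, K. Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* **11**, 2635–2670 (2010).
4. Hart, K. P. Machine learning and the Continuum Hypothesis. arXiv:1901.04773 (2019).
5. Fish, B. & Reyzin, L. On the complexity of learning a class ratio from unlabeled data. *J. Artif. Intell. Res.* **69** (2020).
6. Hanneke, S. & Yang, L. Bandit learnability can be undecidable. In *Proc. COLT* (2023).
7. Asilis, J., Devic, S., Dughmi, S., Sharan, V. & Teng, S.-H. Proper learnability and the role of unlabeled data. In *Proc. ALT* (2025).
8. Ben-David, S., Mansouri, F. & Mehrotra, A. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737 (2026).
9. Asilis, J., Devic, S., Dughmi, S., Sharan, V. & Teng, S.-H. Transductive learning is compact. arXiv:2402.10360 (2024).
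10. Freiling, C. Axioms of symmetry: throwing darts at the real number line. *J. Symb. Log.* **51**, 190–200 (1986).
11. Kechris, A. S. *Classical Descriptive Set Theory* (Springer, 1995).
12. Haussler, D., Littlestone, N. & Warmuth, M. K. Predicting {0,1}-functions on randomly drawn points. *Inf. Comput.* **115**, 248–292 (1994).
13. Agarwal, S., Ananthakrishnan, N., Ben-David, S., Lechner, T. & Urner, R. On learnability with computable learners. In *Proc. ALT* (2020).
14. Jech, T. *Set Theory* 3rd edn (Springer, 2003).
15. Friedman, H. A consistent Fubini–Tonelli theorem for nonmeasurable functions. *Illinois J. Math.* **24**, 390–395 (1980).
16. Shipman, J. Cardinal conditions for strong Fubini theorems. *Trans. Am. Math. Soc.* **321**, 465–481 (1990).
17. Ciesielski, K. & Laczkovich, M. Strong Fubini properties for measure and category. *Fund. Math.* **178** (2003).
18. Kuratowski, C. Sur une caractérisation des alephs. *Fund. Math.* **38**, 14–17 (1951).
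19. Caro, M. C. From undecidability of non-triviality and finiteness to undecidability of learnability. arXiv:2106.01382 (2021).
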